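# GAUSS-SEIDEL METHODS FOR SPATIAL PRICE EQUILIBRIUM WITHOUT AN OBJECTIVE FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under discriminatory ad valorem tariffs, the spatial price equilibrium conditions are in general neither the optimality conditions of the usual surplus program nor a monotone variational inequality. We analyze Gauss-Seidel methods with exact steps in this setting. Supply and demand are continuous and strictly monotone, transportation costs are continuous and nondecreasing, and profitable trade is bounded.

For every positive tariff rate, equilibrating one origin-destination pair at a time in a fixed order can cycle, even with affine data. In random order the same method reaches any tolerance almost surely, and its prices converge almost surely when unit transportation costs are constant.

We then give a deterministic variant in which all flows depreciate before each sweep. For any fixed order and any choice of blocks, its sweep is a contraction on the market totals. Under a Lipschitz condition with constant $K$, it finds an $\varepsilon$-equilibrium in $O((K/\varepsilon)\log(\Lambda K/\varepsilon))$ sweeps, where $\Lambda$ is the sum of the market sizes divided by the smallest one. Order $1/\varepsilon$ is necessary for local methods that follow a prescribed order. The variant extends to several commodities when the supply and demand Jacobian is bounded and uniformly column diagonally dominant.

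## 1. INTRODUCTION

A commodity is traded between $m$ supply nodes and $n$ demand nodes, both called markets, along a set $A$ of routes $a=(i,j)$. Route $a$ carries the flow $t_a$. Its gap $F_a(d_i,b_j,t_a)$ is the loss on one more unit shipped when node $i$ supplies $d_i$ and node $j$ receives $b_j$. An equilibrium is a solution of

$$F_a(d_i,b_j,t_a)\ge 0,\qquad a=(i,j)\in A, \tag{1.1}$$

$$t_a\,F_a(d_i,b_j,t_a)=0,\qquad a=(i,j)\in A, \tag{1.2}$$

$$d_i=\sum_j t_{ij},\qquad b_j=\sum_i t_{ij},\qquad t\ge0. \tag{1.3}$$

We write $q(t)=(d,b)$ for the vector of market totals and call a route *balanced* when it satisfies (1.1) and (1.2). A flow $t\ge0$ is an *$\varepsilon$-equilibrium* if every gap is at least $-\varepsilon$ and the gap of every route with $t_a>0$ is at most $\varepsilon$.

The main example has supply prices $S_i$, demand prices $I_j$, unit transportation costs $c_{ij}$ and tariff rates $\tau_{ij}\ge0$:

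$$F_{ij}(d,b,x)=(1+\tau_{ij})\big(S_i(d)+c_{ij}(x)\big)-I_j(b). \tag{1.4}$$

Earlier convergence results rest on an objective function, on monotonicity, or on substitutability.

Without tariffs, the conditions describe the optimum of a convex program (Samuelson, 1952; Takayama and Judge, 1971). Ferland, Zubieta and Spiess (1986) solve it by Gauss-Seidel-Newton steps on single routes or on the routes out of one node. Their convergence proofs use the decrease of the objective. So do the later rates for coordinate and block methods (Luo and Tseng, 1992; Beck et al., 2015; Braun et al., 2024). Recent results on decentralized market dynamics also use a potential (Kolumbus et al., 2023; Finster et al., 2026).

Tariffs that depend on both ends of a route destroy this program (Rutherford, 1995). A variational inequality remains (Florian and Los, 1982), but the methods for it assume monotonicity or limited asymmetry (Dafermos, 1983; Pang, 1984; Nagurney et al., 1996). Monotonicity can fail for any positive tariff. Take $m=n=2$, unit slopes, constant costs and a tariff $\tau$ on route $(1,1)$ only. In the direction $(\delta_{11},\delta_{12},\delta_{21},\delta_{22})=(1-s,s,s,-s)$, the quadratic form of the Jacobian is $2+\tau(1-s)$, which is negative for large $s$.

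Methods based on substitutability adjust prices instead of flows. Gauss-Seidel iteration on prices converges when flows are continuous functions of prices (Rheinboldt, 1970; Galichon et al., 2019), which excludes constant unit costs. Auctions treat indivisible goods (Kelso and Crawford, 1982). Galichon et al. (2022) give comparative statics for equilibrium flows with general monotone price relations.

We assume the following throughout, except in Section 4.4.

**H1.** Each $F_a(d,b,x)$ is continuous on $\mathbb R_+^3$, strictly increasing in $d$ and in $b$, and nondecreasing in $x$.

**H2.** There are market sizes $U_v>0$ such that $F_{ij}(U_i,0,0)\ge0$ and $F_{ij}(0,U_j,0)\ge0$ for every route.

H2 says that a route is not profitable once either of its markets trades its full size. Hypothesis H1 places no limit on the tariffs in (1.4). It also covers spatial Cournot competition (Harker, 1986), where $F_{ij}=S_i(d)+c_{ij}(x)-I_j(b)-xI_j'(b)$, if $I_j$ is also concave and continuously differentiable. We know of no earlier convergence theorem for Gauss-Seidel methods in the flow variables at this level of generality.

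Section 2 proves the inequality that replaces the objective function. Section 3 treats the O-D algorithm of Ferland et al. with exact steps, in random order and in fixed order. Section 4 introduces depreciation, which restores convergence in every fixed order, for single routes and for blocks. For affine data, fixed accuracy and bounded $K$, its work is linear in the number of routes up to the factor $\log\Lambda$.

All subproblems are assumed to be solved exactly. For a single route the subproblem is one monotone scalar equation, and for affine data its solution is one projected Newton step.

## 2. A COMPARISON PRINCIPLE

Let $B\subseteq A$ and $0<h\le1$, and let $z\ge0$ be a vector indexed by the markets. The *block problem* asks for $x\in\mathbb R_+^B$ such that, with $z'=z+h\,q(x)$,

$$F_a(z_i',z_j',x_a)\ge0,\qquad x_aF_a(z_i',z_j',x_a)=0,\qquad a=(i,j)\in B. \tag{2.1}$$

Put $\sigma_v=1$ at supply nodes and $\sigma_v=-1$ at demand nodes. Let $\bar U=\max_vU_v$ and $Z=\prod_v[0,U_v]$. The norm $\|\cdot\|$ is the $\ell_1$ norm.

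The next result is a network form of the principle that conservative order-preserving maps are nonexpansive in $\ell_1$ (Crandall and Tartar, 1980). Its cut argument is of the kind used for comparative statics in the works cited above.

**Proposition 2.1.** *Assume H1 and H2.*

*i) The block problem has a solution, and all solutions give the same $z'$, denoted $R_{B,h}(z)$.*

*ii) For inputs $z,\bar z$ with outputs $z',\bar z'$, let $e_v=\sigma_v(z_v-\bar z_v)$ and $e'_v=\sigma_v(z'_v-\bar z'_v)$. Then*

$$\sum_v (e_v')^+\le\sum_v e_v^+,\qquad \sum_v (e_v')^-\le\sum_v e_v^-. \tag{2.2}$$

*In particular $\|z'-\bar z'\|\le\|z-\bar z\|$.*

*iii) $R_{B,h}$ maps $Z$ into $Z$.*

*Proof.* Send $x$ to the projection of $(x_a-F_a(z_i',z_j',x_a))_{a\in B}$ on the box $[0,\bar U/h]^B$. By Brouwer's theorem this map has a fixed point. If a coordinate of the fixed point is at its upper bound, its gap is nonpositive, hence zero by H1 and H2. The fixed point therefore satisfies (2.1).

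Let $x,\bar x$ be any solutions for $z,\bar z$, and let $W=\{v:e_v'>0\}$. Routes with both ends in $W$ cancel in the sum over $W$, so

$$\sum_{v\in W}e_v'=\sum_{v\in W}e_v+h\sum_{i\in W,\,j\notin W}(x_{ij}-\bar x_{ij})-h\sum_{i\notin W,\,j\in W}(x_{ij}-\bar x_{ij}).$$

If $i\in W$ and $j\notin W$, then $z_i'>\bar z_i'$ and $z_j'\ge\bar z_j'$. The inequality $x_{ij}>\bar x_{ij}$ would give

$$0=F_{ij}(z_i',z_j',x_{ij})>F_{ij}(\bar z_i',\bar z_j',\bar x_{ij})\ge0,$$

so $x_{ij}\le\bar x_{ij}$. In the same way, $x_{ij}\ge\bar x_{ij}$ if $i\notin W$ and $j\in W$. This proves the first inequality of (2.2), and exchanging the inputs proves the second. Taking $z=\bar z$ gives uniqueness.

Finally, if $z_v'>z_v$, then some route at $v$ has positive flow and zero gap. By H1 and H2, $z_v'\le U_v$. □

The equilibrium problem is the block problem with $B=A$, $h=1$ and $z=0$. Hence equilibria exist and share the same totals $q^*=(d^*,b^*)$. In model (1.4) they also share the same prices.

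## 3. O-D PAIRS DECOMPOSITION

For a route $a=(i,j)$, let $u$ and $w$ be the totals of the other flows at $i$ and at $j$. Let $X_a(u,w)$ be the unique $x\ge0$ that balances $a$ at the totals $u+x$ and $w+x$. This function is continuous by Proposition 2.1, nonincreasing in each argument by H1, and at most $\bar U$ by H2. The step $T_a$ replaces $t_a$ by $X_a(u,w)$.

**O-D ALGORITHM**

*Step 0.* Choose $t^0\ge0$ and set $k=0$.

*Step 1.* Select a route $a_k$ and set $t^{k+1}=T_{a_k}(t^k)$.

*Step 2.* Increase $k$ by one and return to Step 1.

The iterates stay in the compact box $\mathcal T=[0,\max(\bar U,\max_a t_a^0)]^A$.

### 3.1 Random order

The selection is called *random* if there is $\rho>0$ such that, given the past, each route is selected next with probability at least $\rho$. Uniform sampling qualifies. So does a cyclic order in which each visit is skipped independently with a fixed probability in $(0,1)$.

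As Roth and Vande Vate (1990) did for stable marriages, we first show that some sequence of steps approaches an equilibrium.

**Proposition 3.1.** *Assume H1 and H2. For $t\in\mathcal T$ and $B\subseteq A$, let $\Omega_B(t)$ be the closure of the set of points reachable from $t$ by steps on routes of $B$. Then $\Omega_B(t)$ contains a point at which every route of $B$ is balanced.*

*Proof.* The steps are continuous, so $s\in\Omega_B(t)$ implies $\Omega_B(s)\subseteq\Omega_B(t)$. We use induction on $|B|$, the empty case being trivial. Write $B=B'\cup\{a\}$ with $a=(i,j)\notin B'$.

By induction, choose $s^0\in\Omega_{B'}(t)$, and then $s^{l+1}\in\Omega_{B'}(T_as^l)$ for $l\ge0$, all balanced on $B'$. These points lie in $\Omega_B(t)$. Put

$$x_l=s_a^l,\qquad u_l=q_i(s^l)-x_l,\qquad w_l=q_j(s^l)-x_l,$$

so that $x_{l+1}=X_a(u_l,w_l)$.

The vector $q(s^l)$ is the image under $R_{B',1}$ of the totals of the flows outside $B'$. From $l$ to $l+1$, this input changes by $\eta=x_{l+1}-x_l$ at $i$ and at $j$, and nowhere else. Both right-hand sides in (2.2) equal $|\eta|$, so no total changes by more than $|\eta|$.

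If $\eta\ge0$, it follows that $u_{l+1}\le u_l$ and $w_{l+1}\le w_l$, and hence that $x_{l+2}\ge x_{l+1}$. If $\eta\le0$, all these inequalities are reversed. The sequence $(x_l)$ is therefore monotone, and it converges.

Let $s\in\Omega_B(t)$ be a limit point of $(s^l)$. It is balanced on $B'$, and $(T_as)_a=\lim x_{l+1}=s_a$. Thus it is balanced on $a$ as well. □

Suppose now that the gaps do not depend on their third argument. In (1.4) this means constant unit transportation costs. Let $A_0$ be the set of routes with positive gap at $q^*$, and define

$$V(t)=\|q(t)-q^*\|+2\sum_{a\in A_0}t_a .$$

This function vanishes exactly at the equilibria. Choose $\delta>0$ so that all gaps on $A_0$ are positive whenever $\|q-q^*\|<\delta$. The following result needs no strict complementarity.

**Proposition 3.2.** *Assume H1 and H2, with gaps independent of their third argument. If $V(t)<\delta$, then $V(T_at)\le V(t)$ for every route $a$.*

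*Proof.* If $a\in A_0$, its gap is positive, so the step lowers $t_a$ by some $\eta\ge0$. The first term of $V$ rises by at most $2\eta$ and the second falls by $2\eta$.

If $a=(i,j)\notin A_0$, then $F_a(d_i^*,b_j^*)=0$. The part of $V$ that depends on $x=t_a$ is

$$\varphi(x)=|u+x-d_i^*|+|w+x-b_j^*|.$$

Let $x_1\le x_2$ be the numbers $d_i^*-u$ and $b_j^*-w$ in increasing order. Then $\varphi$ is nonincreasing on $(-\infty,x_2]$ and nondecreasing on $[x_1,\infty)$. By H1, the gap is negative for $x<x_1$ and positive for $x>x_2$.

A step that raises the flow ends with zero gap, hence at some $x\le x_2$. A step that lowers it ends with nonnegative gap, hence at some $x\ge x_1$. In neither case does $\varphi$ increase. □

**Theorem 3.3.** *Assume H1 and H2, and run the O-D Algorithm from any $t^0\ge0$ with random selection.*

*i) Almost surely, some limit point of $(t^k)$ is an equilibrium. For each $\varepsilon>0$, the expected number of steps needed to reach an $\varepsilon$-equilibrium is finite.*

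*ii) Suppose also that the gaps do not depend on their third argument. Then almost surely $q(t^k)\to q^*$, every limit point is an equilibrium, and the flows on $A_0$ are zero after finitely many steps.*

*Proof.* Let $O$ be an open neighborhood of the set of equilibria. By Proposition 3.1, each $t\in\mathcal T$ is taken into $O$ by a finite sequence of steps. By continuity the same sequence works near $t$, and by compactness the lengths of these sequences have a common bound $\ell$. Whatever the past, the algorithm thus visits $O$ within $\ell$ steps with probability at least $\rho^\ell$. Almost surely it visits $O$ infinitely often. A countable family of shrinking neighborhoods gives the first assertion.

Consider one sweep through all routes, started in $O$. Equilibria are fixed by every step, so the sweep moves the flows arbitrarily little if $O$ is small. Each route is balanced just after its visit. By uniform continuity of the gaps, the sweep ends at an $\varepsilon$-equilibrium when $O$ is small enough. Hence an $\varepsilon$-equilibrium is always reached within $\ell+|A|$ steps with probability at least $\rho^{\ell+|A|}$. This proves i).

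For ii), part i) gives $\liminf V(t^k)=0$ almost surely, and Proposition 3.2 then gives $V(t^k)\to0$. Once $V<\delta$, a step on a route of $A_0$ ends with positive gap, hence with zero flow. Every route is selected infinitely often almost surely, which completes the proof. □

The theorem gives no useful bound on the number of steps. We also do not claim ii) for flow-dependent costs. The method of Section 4 has neither limitation.

### 3.2 Fixed order

Randomness cannot be removed from Theorem 3.3, however small the tariffs are. The analogous fact for stable marriages is due to Knuth (1976).

**Theorem 3.4.** *For every $\tau>0$ there is a problem (1.4) satisfying H1 and H2, with affine $S_i$ and $I_j$, constant $c_{ij}>0$ and $\tau_{ij}\in\{0,\tau\}$, that has the following property. For some fixed order of the routes and some starting point, the O-D Algorithm has a period of three sweeps and never reaches an equilibrium.*

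*Proof.* We construct the orbit first and choose the costs last.

*a) Steps as a Markov chain.* Give each market a weight $\kappa_v>0$. Take $S_i(d)=d/\kappa_i$ and $I_j(b)=C_0-b/\kappa_j$. For reference totals $\bar q$, write $e_v=\sigma_v(q_v-\bar q_v)$. The costs will be chosen so that

$$F_{ij}=(1+\tau_{ij})\,e_i/\kappa_i-e_j/\kappa_j+\beta_{ij}, \tag{3.1}$$

where $\beta=1$ on two *special* routes and $\beta=0$ on all other routes, called *ordinary*.

Raising $t_{ij}$ adds to $e_i$ what it removes from $e_j$. A step that makes an ordinary gap zero therefore divides $e_i+e_j$ between $i$ and $j$ in the ratio $\kappa_i/(1+\tau_{ij}):\kappa_j$. We view it as the transition of a particle which, if it is at either end of the route, is placed at one of the two ends with these odds.

*b) The network.* Let $r$ be large. The core has eight markets. The supply nodes are $1,4,2',3'$ and the demand nodes are $2,3,1',4'$. Their weights are

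$$\kappa_1=1,\qquad\kappa_2=\kappa_3=r,\qquad\kappa_4=r^2,$$

and the same with primes. A sweep begins with the untaxed routes

$$\{2,4\},\quad\{1,2\},\quad\{1,3\},\quad\{3,4\},$$

followed by their primed copies. The special routes are $\{1,2\}$ and $\{1',2'\}$. The sweep ends with a *line* from $4$ to $1'$ and a line from $4'$ to $1$.

A line consists of an even number $\ell$ of groups $G_1,\dots,G_\ell$, each of $N$ numbered markets. The groups are alternately supply and demand groups, and $G_1$ has the type opposite to the start of the line. The routes of a line are visited in this order:

- those joining its start to the markets of $G_1$;
- for $s=1,\dots,\ell-1$, all those joining $G_s$ to $G_{s+1}$, in lexicographic order;
- those joining the markets of $G_\ell$ to its end.

Markets of $G_1$ have weight $r^3/N$. If $G_s$ is a supply group, its routes to $G_{s+1}$ bear the tariff $\tau$, and the weights in $G_{s+1}$ are those in $G_s$ divided by $1+\tau$. If $G_s$ is a demand group, the weights in $G_{s+1}$ equal those in $G_s$. No other route is taxed. The odds between consecutive groups are thus always even. Choose $\ell$, independently of $N$, so that the weights in $G_\ell$ are at most $1/(rN)$.

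*c) A line carries the particle across in one sweep.* The mechanism is that of a counterflow heat exchanger. A particle at the start fails to enter $G_1$ with probability $(1+r/N)^{-N}\le1/r$. It enters any given market of $G_1$ with probability at most $r/N$. Except with probability $3/r+o(1)$ as $N\to\infty$, it therefore enters at an index between $N/r^2$ and $N-N/r^2$.

Between two groups, a particle involved in route $(p,p')$ next meets $(p,p'+1)$ or $(p+1,p')$, with probability $1/2$ each, until an index exceeds $N$. Suppose that it starts at index $p$, with $p/N$ bounded away from $0$ and $1$. By the law of large numbers, with probability tending to one it ends in the next group at index $N-p+o(N)$. Applying this $\ell-1$ times brings it to $G_\ell$.

A particle in $G_\ell$, or already at the end of the line, finishes at the end with probability at least $1-1/r$. For $N=N(r)$ large enough, a particle at either extremity of the line thus finishes at its end with probability at least $1-5/r$.

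*d) A periodic solution.* Let $E$ be the space of real sequences of period three and mean zero, with the maximum norm. We write them as triples, listing the values for $k\equiv0,1,2$. Let $D$ be the delay by one sweep, and let $\gamma=(-1,-1,2)$.

Ignore the signs of the flows for now. Require each ordinary step to end with gap $0$, and each special step in sweep $k$ to end with gap $1+\gamma(k)$. The step on $\{1,2\}$ is then the ordinary division, followed by a transfer of $\gamma(k)\,r/(1+r)$ from $e_2$ to $e_1$. On $\{1',2'\}$ the transfer has the opposite sign. The vectors $e(k)$ at the start of the sweeps have components in $E$ if they solve

$$e=D(Pe+\gamma f) \tag{3.2}$$

in that space. Here $P$ is the column-stochastic transition matrix of one sweep, and $f$ results from carrying the two transfers through the rest of the sweep.

The network is connected and all odds are positive, so $P$ is irreducible. Denote the core by $C$ and the other markets by $J$. Then $\sum_{s\ge0}P_{CJ}P_{JJ}^s$ converges and is column stochastic. Eliminating $e_J$ from (3.2) gives the equivalent equation

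$$e_C=D(P_{CC}e_C+\gamma f_C)+\sum_{s\ge0}D^{s+2}P_{CJ}P_{JJ}^s\,(P_{JC}e_C+\gamma f_J). \tag{3.3}$$

With norms summed over markets, the last term has norm at most $\|P_{JC}e_C+\gamma f_J\|$.

Let $r\to\infty$. Each core step sends the particle to its heavier end with probability tending to one. Together with c), this shows that $P_{JC}$ and $f_J$ tend to zero in norm, while $P_{CC}$ and $f_C$ converge. The limit $P_0$ of $P_{CC}$ is a deterministic map whose only cycle is

$$1\to2\to1'\to2'\to1 .$$

Its nonzero eigenvalues are fourth roots of unity. The eigenvalues of $D$ on $E$ are primitive cube roots of unity, so $I-DP_0$ is invertible. Equation (3.3) has a fixed dimension. For large $r$ it therefore has a unique solution, which tends to the solution of the limit equation.

We solve the limit equation with $e_{v'}=-e_v$, and with $e_3=e_4=0$ at the start of each sweep. Following the steps gives

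$$e_2(k+1)=e_1(k)-\gamma(k),\qquad e_1(k+1)=-e_2(k)-\gamma(k).$$

The solution is $e_1=(-3,0,3)$ and $e_2=(1,-2,1)$. The flow increments on both special routes are then $\gamma-e_1=(2,-1,-1)$. These increments depend only on $e_C$ and $\gamma$, so for large finite $r$ they are arbitrarily close to this triple.

*e) The flows and the costs.* Fix such an $r$. The increments on every route are linear in $e$ and $\gamma$. They have mean zero, so the flows are periodic. Start the ordinary flows high enough to remain positive, and start the special flows at zero. After sweeps $0,1,2$, the special flows are close to $2$, close to $1$, and exactly $0$. Their gaps just after their steps are $0,0,3$.

Every step thus leaves its route balanced, and so coincides with $T_a$. The vector $\bar q=(q_v-\sigma_ve_v)_v$ is constant along the orbit. Define the costs by

$$(1+\tau_{ij})(\bar q_i/\kappa_i+c_{ij})=C_0-\bar q_j/\kappa_j+\beta_{ij}.$$

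This gives (3.1), with positive costs when $C_0$ is large. The orbit is periodic and not constant, so it contains no equilibrium. □

Missing pairs can be added with prohibitive costs, so the network may be taken to be complete.

## 4. DECOMPOSITION WITH DEPRECIATION

In the O-D Algorithm, the amount that a route can withdraw depends on its past flow. The totals therefore do not determine their own evolution. We remove this dependence by withdrawing the same fraction $h$ from all routes and letting the individual steps only add flow.

Fix an ordered partition $B_1,\dots,B_p$ of $A$. The blocks may be single routes, the routes out of each supply node, or any other sets.

**DEPRECIATION ALGORITHM**

*Step 0.* Choose $0<h\le1$. Set $t^0=0$, $z^0=0$ and $k=1$.

*Step 1.* Set $z=(1-h)z^{k-1}$.

*Step 2.* For $s=1,\dots,p$, solve the block problem (2.1) for $B_s$, $h$ and $z$. Record its solution as $x_a^k$, $a\in B_s$, and replace $z$ by $R_{B_s,h}(z)$.

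*Step 3.* Set $z^k=z$ and $t^k=(1-h)t^{k-1}+hx^k$. Increase $k$ by one and return to Step 1.

By construction $z^k=q(t^k)$. For single routes and constant unit costs, an iteration multiplies all flows by $1-h$ and then makes an O-D sweep in which flows may only rise.

The averaging in Step 3 is that of the method of successive averages (Powell and Sheffi, 1982). The implicit sequential steps are related to incremental proximal methods (Bertsekas, 2011) and to multi-pass water-filling (Kapralov, 2013). Those analyses concern optimization problems, whereas ours uses only Proposition 2.1.

### 4.1 Number of sweeps

To pass from errors in quantities to errors in gaps we use one more hypothesis. It imposes no lower bound on any slope.

**H3.** For $d,d',x\in[0,2U_i]$ and $b,b'\in[0,2U_j]$,

$$|F_{ij}(d,b,x)-F_{ij}(d',b',x)|\le K\left(\frac{|d-d'|}{U_i}+\frac{|b-b'|}{U_j}\right).$$

Let $\Lambda=\sum_vU_v/\min_vU_v$. For markets of equal size, $\Lambda=m+n$.

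**Theorem 4.1.** *Assume H1 and H2, and fix any ordered partition.*

*i) The sweep $\Phi_h:z^{k-1}\mapsto z^k$ maps $Z$ into $Z$, and*

$$\|\Phi_h(z)-\Phi_h(\bar z)\|\le(1-h)\|z-\bar z\|.$$

*ii) Let $k\ge1+h^{-1}\ln(\Lambda/h^2)$. Then each $x_a^k$ balances its route at totals $\tilde z$, depending on $a$, such that $|\tilde z_v-q_v(x^k)|\le2hU_v$ for every $v$.*

*iii) If H3 holds, $0<\varepsilon\le4K$ and $h=\varepsilon/(4K)$, then $x^k$ is an $\varepsilon$-equilibrium for every*

$$k\ \ge\ 1+\frac{4K}{\varepsilon}\ln\frac{16\Lambda K^2}{\varepsilon^2}. \tag{4.1}$$

*Proof.* The sweep is multiplication by $1-h$ followed by the maps $R_{B_s,h}$. Part i) therefore follows from Proposition 2.1.

Since $z^k=(1-h)z^{k-1}+hq(x^k)$, the vector $y^k=q(x^k)-z^{k-1}$ equals $(z^k-z^{k-1})/h$. For $k$ as in ii), part i) gives

$$\|y^k\|\le h^{-1}(1-h)^{k-1}\sum_vU_v\le h\min_vU_v .$$

Let $\tilde z$ be the value of $z$ just after the block containing $a$ is treated. The flow $x_a^k$ balances $a$ at $\tilde z$. Totals only rise during Step 2, so

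$$(1-h)z^{k-1}\le\tilde z\le z^{k-1}+hy^k .$$

Subtracting from $q(x^k)=z^{k-1}+y^k$ yields

$$(1-h)y^k\le q(x^k)-\tilde z\le y^k+hz^{k-1}.$$

As $z^{k-1}\in Z$, this proves ii).

Finally, $q_v(x^k)\le(1+h)U_v\le2U_v$ and $\tilde z\in Z$, so H3 applies. Replacing $\tilde z$ by $q(x^k)$ changes the gap of $a$ by at most $4Kh=\varepsilon$. □

The contraction factor does not depend on the data. In (4.1), the tariffs enter only through $K$ and the market sizes, and the number of markets enters only through the logarithm. The tolerance holds on every route.

### 4.2 Convergence to an exact equilibrium

If $h$ decreases, neither H3 nor any knowledge of the data is needed.

**Theorem 4.2.** *Assume H1 and H2, and fix any ordered partition. In the sweeps $2^s\le k<2^{s+1}$, for $s=0,1,\dots$, use $h=2^{-s}$. Then $q(t^k)\to q^*$, and the distance from $t^k$ to the set of equilibria tends to zero.*

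*Proof.* Let $z_h\in Z$ be the fixed point of $\Phi_h$. A sweep from $z_h$ produces flows $x_h$ with $q(x_h)=z_h$. Each route is balanced at totals between $(1-h)z_h$ and $z_h$. The flows $x_h$ are bounded, and by continuity all their limit points as $h\to0$ are equilibria. Hence $\eta_s=\|z_{2^{-s}}-q^*\|\to0$.

Let $E_s$ be the distance from $z$ to $q^*$ at the start of stage $s$. Since $(1-2^{-s})^{2^s}\le1/2$, Theorem 4.1 i) gives

$$E_{s+1}\le\tfrac12(E_s+\eta_s)+\eta_s .$$

During the stage, the distance is at most $E_s+2\eta_s$. Thus $z^k\to q^*$. The totals at which the routes are balanced lie between $(1-h)z^{k-1}$ and $z^k$, so they also tend to $q^*$.

Let $J_a$ be the set of flows that balance $a$ at $q^*$. It is a nonempty closed interval. If $x>\sup J_a$, then $F_a(d_i^*,b_j^*,x)>0$, which forces $x_a^k<x$ for large $k$. If $0\le x<\inf J_a$, this gap is negative, which forces $x_a^k>x$ for large $k$. Hence $\operatorname{dist}(x_a^k,J_a)\to0$.

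The distance to an interval is convex, and the values of $h$ have infinite sum. Step 3 therefore gives $\operatorname{dist}(t_a^k,J_a)\to0$. Every limit point of the bounded sequence $(t^k)$ has totals $q^*$ and satisfies $t_a\in J_a$ for all $a$, so it is an equilibrium. □

### 4.3 A lower bound

Call a method *local* if it works as follows. Each market and each route has a memory, initialized from its own data and from common parameters such as $\varepsilon$, $K$ and the graph. A visit to a route reads and changes only the memories of that route and its two markets. The flow reported for a route is a function of its memory. The Depreciation Algorithm with single routes is local.

**Proposition 4.3.** *Fix $\tau>0$ and let $\lambda=\sqrt{1+\tau}$. For $0<\varepsilon\le(\lambda-1)/5$, put $N=\lfloor(\lambda-1)/(5\varepsilon)\rfloor$. There are two affine problems on a path of $N$ routes, with tariffs in $\{0,\tau\}$ and with $K$ and $U_v$ depending only on $\tau$, that have the following property. For a prescribed order of visits, no deterministic local method reports an $\varepsilon$-equilibrium of both after the same number $k<N$ of sweeps.*

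*Proof.* Number the markets $0,\dots,N$, the even ones being supply nodes. Route $l$ joins $l-1$ and $l$, and bears the tariff when $l$ is odd. Take $S(d)=1+d$ and $I(b)=C_0-\lambda b$. Choose $C_0$, depending only on $\tau$, and nonnegative constant costs, so that unit flows on all routes form an equilibrium. The two problems are obtained by changing the supply function of market $0$ to $1+d-s$, with $s=\pm1/2$.

For a flow $t$, let $\delta_l=(-1)^l(t_l-1)$ and define

$$e_0=-\delta_1-s,\qquad e_l=\delta_l-\delta_{l+1}\quad(0<l<N),\qquad e_N=\delta_N .$$

Then $\sum_le_l=-s$ and $\delta_l=\sum_{p\ge l}e_p$. The gap of route $l$ is $\lambda e_{l-1}-e_l$, multiplied by $\lambda$ if $l$ is odd and by $-1$ if $l$ is even.

An $\varepsilon$-equilibrium is an exact equilibrium after each gap is shifted by a constant of size at most $\varepsilon$. By Proposition 2.1 the shifted problem has unique totals, and on a path these determine the flows. We find them by setting all shifted gaps to zero:

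$$\lambda e_{l-1}-e_l=\xi_l,\qquad|\xi_l|\le\varepsilon .$$

This gives $e_l=\lambda^{l-N}e_N+\eta_l$, where $\sum_l|\eta_l|\le N\varepsilon/(\lambda-1)\le1/5$. Summing over $l$,

$$e_N\sum_{l=0}^N\lambda^{l-N}=-s-\sum_l\eta_l .$$

Consequently $|\delta_l|\le1/2+2/5<1$. All flows are positive, so they form the equilibrium of the shifted problem. Moreover $\delta_N=e_N$ has the sign of $-s$. The flow on route $N$ must therefore exceed $1$ in one problem and be below $1$ in the other.

Visit the routes in the order $N,N-1,\dots,1$. By induction, after $k$ sweeps the two runs differ only in the memories of markets and routes numbered at most $k$. For $k<N$ they report the same flow on route $N$. □

On these problems the bound (4.1) is $O(\varepsilon^{-1}\log\varepsilon^{-1})$. Its dependence on $\varepsilon$ is thus optimal, up to the logarithm, among local methods that must work in any prescribed order.

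### 4.4 Several commodities

Let each market now stand for one commodity at one location. Let $z_i$ be the price at a supply node and $-z_j$ the price at a demand node. The quantity traded at market $v$ is a function $Q_v(z)$ of all prices. An equilibrium requires $q(t)=Q(z)$, with every route balanced for the gap

$$F_a(z_i,z_j,x)=(1+\tau_a)(z_i+c_a(x))+z_j .$$

In place of H1 to H3 we assume the following.

**H4.** The costs $c_a$ are continuous, nonnegative and nondecreasing, and $0\le\tau_a\le\bar\tau$. The map $Q$ is continuously differentiable on $\mathbb R^{m+n}$, and for all $z$ and $v$,

$$\mu+\sum_{u\ne v}\left|\frac{\partial Q_u}{\partial z_v}\right|\le\frac{\partial Q_v}{\partial z_v}\le L,\qquad\text{where }\mu>0 .$$

The cross effects may be asymmetric and of either sign.

**Theorem 4.4.** *Assume H4, and let $0<h\le1/L$ and $\beta=\|Q(0)\|$. Run the Depreciation Algorithm with single routes in any fixed order, replacing Step 1 by $z=z^{k-1}-hQ(z^{k-1})$. Then*

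$$\|q(x^k)-Q(z^k)\|\le(1-\mu h)^k\beta .$$

*At $(z^k,x^k)$ every gap is nonnegative, and the gap of every used route is at most $h(2+\bar\tau)(1+L/\mu)\beta$.*

*Proof.* By H4, the map $\Psi(z)=z-hQ(z)$ has Lipschitz constant $1-\mu h$ in $\ell_1$. Each route step is well defined, because its gap increases continuously to infinity with $x$. It is nonexpansive, since the proof of (2.2) used only the monotonicity of the gaps. It also fixes $z=0$, since $c_a\ge0$. Hence

$$\|z^1\|\le h\beta,\qquad\|z^k-z^{k-1}\|\le(1-\mu h)^{k-1}h\beta,\qquad\|z^k\|\le\beta/\mu .$$

From $z^k=\Psi(z^{k-1})+hq(x^k)$ we obtain

$$h\big(q(x^k)-Q(z^k)\big)=\Psi(z^k)-\Psi(z^{k-1}),$$

which gives the first assertion.

The map $Q$ has Lipschitz constant $2L$, so $\|q(x^k)\|\le2\beta(1+L/\mu)$. Each market total is at most half of this norm. A route is balanced just after its visit. During the rest of the sweep, $z_i$ and $z_j$ only rise, by at most $hq_i(x^k)$ and $hq_j(x^k)$. The assertions on the gaps follow. □

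For fixed data and $h$ proportional to $\varepsilon$, both the market clearing error and the gap error are at most $\varepsilon$ after $O(\varepsilon^{-1}\log\varepsilon^{-1})$ sweeps.
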